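# Federated learning with tilted local problems: the number of rounds grows with the number of clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DualFL algorithm of Park and Xu, each client minimizes its own cost minus a linear term. We ask how many rounds a method built on this local problem needs at high accuracy. Consider $N$ nonsmooth strongly convex costs on $\mathbb R^d$, with $2\le N\le\sqrt d/\log d$. We show that the deterministic answer is $Nd\log(1/\epsilon)$, up to a factor $O(\log d)$. This is $N$ times the number of rounds that suffices when clients report subgradients. The result persists under a proximal penalty, and we determine how large the penalty must be to remove the factor $N$. With polynomially many clients, even randomized methods need $\tilde\Omega(d^{4/3})$ rounds.

## 1. Introduction

Many federated learning algorithms save communication by having each client solve an optimization problem in every round. In FedSplit, FedPD and FedDR [14, 18, 16], this problem contains a proximal penalty. In DualFL [13], it consists only of the local cost and a linear tilt, so the global model does not appear in it.

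Park and Xu [13] show that this local problem suffices for the optimal communication complexity in the smooth strongly convex regime. For nonsmooth strongly convex costs they prove a sublinear rate. Their experiments also indicate that the convergence does not slow down as clients are added.

In a fixed dimension, nonsmooth problems can be solved at a linear rate. If clients report subgradients at a common point, a cutting-plane server needs $O(d\log(1/\epsilon))$ rounds for any $N$. This raises a question: *can a server that uses the local problem of DualFL do equally well?*

There is reason to expect that it can. The dual problem has about $Nd$ variables, but its unknown part is a sum of $N$ functions of $d$ variables, and every round queries all of them. Nevertheless, the answer is no.

- For $2\le N\le\sqrt d/\log d$, the deterministic complexity is $Nd\log(1/\epsilon)$ up to a factor $O(\log d)$.
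- With proximal penalties up to $P$, the lower bound is $Nd\log(1/(P\epsilon))/\log d$, and $O(d\log(1/\epsilon)+Nd\log(1/(P\epsilon)))$ rounds suffice. A penalty that does not grow as $\epsilon\to0$ therefore does not remove the factor $N$.
- For $N\ge d^3$, randomized methods need $\tilde\Omega(d^{4/3})$ rounds.

Section 2 defines the model. Sections 3 and 4 state the deterministic and randomized results, and Section 5 relates them to earlier work. Section 6 contains the proofs, and Section 7 discusses limitations.

## 2. Problem description

We consider
$$\min_{\theta\in\mathbb R^d}\Big\{E(\theta):=\frac1N\sum_{j=1}^Nf_j(\theta)\Big\},\qquad f_j=g_j+\tfrac12\|\cdot\|^2,\tag{2.1}$$
where each $g_j$ is convex and $1$-Lipschitz. This is the decomposition used in [13], with $\mu=\nu=1$. The minimizer $\theta^*$ satisfies $\|\theta^*\|\le1$.

**Definition 2.1.** Let $P\ge1$. In each round of a *$P$-method*, the server sends every client $j$ a vector $\zeta_j\in\mathbb R^d$ and a number $p_j\in[1,P]$. The client returns
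$$\theta_j=\operatorname*{arg\,min}_{\theta}\Big\{g_j(\theta)+\frac{p_j}2\|\theta\|^2-\langle\zeta_j,\theta\rangle\Big\}\tag{2.2}$$
and the value $g_j(\theta_j)$. The queries and the final output $\hat\theta$ may depend arbitrarily on earlier answers.

With exact local solves, DualFL is a $1$-method. Adding a penalty $\frac{p-1}2\|\theta-\bar\theta\|^2$ around any point $\bar\theta$ gives (2.2) with $p_j=p$. The model thus also covers the proximal methods mentioned above.

For $0<\epsilon\le1/2$, let $M_{\rm comm}$ be the least number of rounds in which a deterministic $P$-method guarantees $E(\hat\theta)-E(\theta^*)\le\epsilon$ on all problems (2.1).

We write $\mathbb B$ for the closed unit ball, $\mathbb B(y,\tau)=y+\tau\mathbb B$, and $\Pi_A$ for the projection onto $A$. Logarithms are natural, and $\log^+=\max\{\log,0\}$. The letters $c,C,d_0$ denote positive absolute constants.

## 3. Main results

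### 3.1. An upper bound

The following method applies center-of-gravity cuts to an augmented Lagrangian. Its output uses the accuracy certificates of Nemirovski, Onn and Rothblum [11].

**Algorithm 3.1.** Set $Q_0=\mathbb B^{N+1}$. For $t=0,\dots,n-1$:

1. Let $z^t=(\theta^t,\xi_1^t,\dots,\xi_N^t)$ be the centroid of $Q_t$.
2. Send $\zeta_j=\xi_j^t+P\theta^t$ and $p_j=P$, and receive $\theta_j^t$.
3. Form
$$F^t=\Big(\theta^t+\frac1N\sum_j(\zeta_j-P\theta_j^t),\ \frac{\theta_1^t-\theta^t}N,\dots,\frac{\theta_N^t-\theta^t}N\Big).$$
If $F^t=0$, output $\theta^t$. Otherwise set $Q_{t+1}=\{z\in Q_t:\langle F^t,z-z^t\rangle\le0\}$.

Output $\hat\theta=\sum_t\lambda_t\theta^t$, where the probability vector $\lambda$ minimizes $\max_{z\in Q_0}\sum_t\lambda_t\langle F^t,z^t-z\rangle$.

**Theorem 3.1.** *For all $N,d,P,\epsilon$, Algorithm 3.1 gives*
$$M_{\rm comm}\le\Big\lceil3d\log\frac8\epsilon+3Nd\log^+\frac8{P\epsilon}\Big\rceil.$$

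### 3.2. A lower bound

Algorithm 3.1 merges the $N$ answers of a round into a single cut. The main theorem shows that little can be gained by using them separately.

**Theorem 3.2.** *Let $d\ge d_0$, $N\ge2$ and $P\epsilon\le(Nd)^{-48}$. Then*
$$M_{\rm comm}\ge c\,\min\Big\{N,\frac{\sqrt d}{\log d}\Big\}\,\frac d{\log d}\,\log\frac1{P\epsilon}.$$

The two theorems give the following.

**Corollary 3.3.** *Let $d\ge d_0$, $2\le N\le\sqrt d/\log d$ and $P\epsilon\le\min\{(Nd)^{-48},\epsilon^{1/N}\}$. Then*
$$\frac{c\,Nd}{\log d}\log\frac1{P\epsilon}\le M_{\rm comm}\le C\,Nd\log\frac1{P\epsilon}.$$
*If instead $P\ge8/\epsilon$, then $M_{\rm comm}\le Cd\log(1/\epsilon)$ for every $N$.*

In the hard instance, the clients become useful one at a time. Each delays the server for about $d/8$ rounds before releasing a direction needed to make progress with the next client. Queries sent to a client before its turn do not shorten its delay. All clients create their delays in the same subspace, so the total delay can far exceed $d$.

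**Remark 3.4.** The growth in $N$ eventually stops. For a fixed $\theta$, center-of-gravity runs on the $N$ dual variables separately produce an affine minorant of $E$ that is $\epsilon/2$-accurate at $\theta$. These runs proceed in parallel and take $O(d\log(1/\epsilon))$ rounds. An outer center-of-gravity run then gives $M_{\rm comm}=O(d^2\log^2(1/\epsilon))$.

## 4. Extension to randomized methods

The instance behind Theorem 3.2 is built in response to the method. When there are many clients, a superlinear bound also holds for a distribution of instances fixed in advance.

**Theorem 4.1.** *Let $d\ge d_0$, $N\ge d^3$ and $P\epsilon\le(Nd)^{-48}$. For every randomized $P$-method with at most $c\,d^{4/3}/\log^{5/3}d$ rounds, there is a problem (2.1) on which $E(\hat\theta)-E(\theta^*)>\epsilon$ with probability at least $0.9$.*

For $N=d^3$ and $\epsilon=(Nd)^{-48}$, subgradient queries solve the problem in $O(d\log d)$ rounds. The gap between subgradients and tilted local problems is therefore polynomial even with randomization.

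## 5. Comparison with existing algorithms and complexity theory

The table lists bounds for (2.1), with $P=1$ for the tilted problem.

| Source | Client's answer | Rounds |
|---|---|---|
| DualFL [13] | tilted minimizer | $O(1/\epsilon)$ |
| Center of gravity [12] | subgradient | $O(d\log(1/\epsilon))$ |
| Corollary 3.3, deterministic | tilted minimizer | $Nd\log(1/\epsilon)$, up to $O(\log d)$ |
| Theorem 4.1, randomized | tilted minimizer | $\tilde\Omega(d^{4/3})$ |

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye [5]. They minimize a sum of convex functions of $d_1,\dots,d_N$ variables with $\tilde O(\sum_jd_j\log(1/\epsilon))$ subgradient queries, made one at a time. They also give a nearly matching lower bound on the total number of queries. With $N$ queries per round and $d_j=d$, such a count forces only about $d\log(1/\epsilon)$ rounds. The dual of (2.1) has this decomposable structure. Theorem 3.2 shows that for it, the number of rounds is essentially as large as their fully sequential query count.

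The round lower bounds for distributed and parallel convex optimization in [1, 3, 10, 15, 17] spend a new dimension on each round, so they do not exceed $d$. Kerger [9] obtains a nearly quadratic deterministic bound when each answer is a single function value. Here a round returns $N$ full vectors. We know of no earlier bound superlinear in $d$ for this oracle.

Several tools are borrowed. Resisting oracles and restarts at smaller scales come from [12]. Ordered offsets that hide affine pieces from a local oracle come from [8, 10]. Hiding nearly orthogonal directions behind a norm is related to the wall function of [3]. Theorem 3.1 is a short adaptation of [11]. The new ingredients are the relay of clients in Section 6.3 and the hidden choice of clients in Section 6.5.

## 6. Mathematical theory

We use three standard facts.

- A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [7].
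- If $u$ is uniform on the unit sphere of $\mathbb R^D$, then $\Pr[\langle u,x\rangle>\eta\|x\|]\le e^{-D\eta^2/2}$ [2].
- An $n\times k$ standard Gaussian matrix with $n\ge k$ has least singular value at least $\sqrt n-\sqrt k-t$, with probability at least $1-e^{-t^2/2}$ [4].

### 6.1. Proof of Theorem 3.1

Define the convex–concave function
$$\mathcal L(\theta,\boldsymbol\xi)=\tfrac12\|\theta\|^2+\frac1N\sum_j\min_x\Big\{g_j(x)-\langle\xi_j,x-\theta\rangle+\frac P2\|x-\theta\|^2\Big\}.$$
Taking $x=\theta$ shows that $\mathcal L(\theta,\boldsymbol\xi)\le E(\theta)$. Equality holds if $\xi_j\in\partial g_j(\theta)\subset\mathbb B$ for all $j$.

The vector $F^t$ equals $(\nabla_\theta\mathcal L,-\nabla_{\boldsymbol\xi}\mathcal L)$ at $z^t$. Since $\zeta_j-P\theta_j^t\in\partial g_j(\theta_j^t)$, its first block has norm at most $2$, and each other block has norm at most $2/(PN)$. If $F^t=0$, then $z^t$ is a saddle point and $\theta^t=\theta^*$.

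Otherwise, fix $z\in Q_0$. Contract $Q_0$ toward $z$ by the factor $\alpha=\epsilon/8$ in the first block and by $\alpha'=\min\{1,P\epsilon/8\}$ in the others. The resulting subset has relative volume $\alpha^d\alpha'^{Nd}$. For $n$ as in the theorem, this exceeds $(1-1/e)^n$. Some point $z'$ of the subset is therefore cut off at some step $t$, and
$$\langle F^t,z^t-z\rangle\le\langle F^t,z'-z\rangle\le4\alpha+4\alpha'/P\le\epsilon.$$

By the minimax theorem, the output weights satisfy $\sum_t\lambda_t\langle F^t,z^t-z\rangle\le\epsilon$ for all $z\in Q_0$. Take $z=(\theta^*,\boldsymbol\xi)$ with $\xi_j\in\partial g_j(\hat\theta)$. Then
$$E(\hat\theta)-E(\theta^*)\le\sum_t\lambda_t\big(\mathcal L(\theta^t,\boldsymbol\xi)-\mathcal L(\theta^*,\boldsymbol\xi^t)\big)\le\epsilon.\qquad\square$$

### 6.2. Dual formulation

We specify hard instances through their conjugates. Given convex $1$-Lipschitz functions $h_j$ on $\mathbb R^d$ and $s>0$, put
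$$g_j(\theta)=\max_{\xi\in\mathbb B}\{\langle\xi,\theta\rangle-sh_j(\xi)\}.\tag{6.1}$$
Each $g_j$ is convex and $1$-Lipschitz.

A *$\tau$-local method* chooses one point $y_j\in\mathbb R^d$ per client in each round, and learns the restriction of $h_j$ to $\mathbb B(y_j,\tau)$.

**Lemma 6.1.** *Consider the instances (6.1).*

*(a) If $2sP\le\tau$, every $P$-method can be simulated by a $\tau$-local method with the same number of rounds.*

*(b) Let $b_j\in\frac12\mathbb B$ satisfy $\sum_jb_j=0$, and let $a\in\partial h_j(b_j)$ for all $j$. Suppose that for some client $i$, subspace $V$ and $0<r\le1/2$, we have $h_i(b_i+e)=h_i(b_i)+\langle a,e\rangle$ for all $e\in V\cap r\mathbb B$. Then, for all $\theta$,*
$$E(\theta)-E(\theta^*)\ge\frac rN\|\Pi_V(\theta-sa)\|-\frac{s^2}2.$$

*Proof.* (a) Drop the index $j$ and put $\xi=\zeta-p\theta$. The point $\theta$ solves (2.2) if and only if $\xi\in\partial g(\theta)$. By conjugacy, this is equivalent to
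$$\xi=\Pi_{\mathbb B}(\zeta-psv)\quad\text{for some }v\in\partial h(\xi).$$
Hence $\|\xi-\Pi_{\mathbb B}\zeta\|\le sP\le\tau/2$. The same $\xi$ satisfies this condition for every convex function that agrees with $h$ on $\mathbb B(\Pi_{\mathbb B}\zeta,\tau)$. The restriction of $h$ to that ball thus determines $\theta$ and $g(\theta)=\langle\xi,\theta\rangle-sh(\xi)$.

(b) At $\theta=sa$, the maximum in (6.1) is attained at $b_j$. For $j=i$ it is also attained at every $b_i+e$ with $e\in V\cap r\mathbb B$. These points are subgradients of $g_j$ at $sa$. Summing the subgradient inequalities gives
$$\sum_jg_j(\theta)\ge\sum_jg_j(sa)+r\|\Pi_V(\theta-sa)\|.$$
Now use $\|a\|\le1$ and $E(\theta^*)\le E(sa)$. $\square$

### 6.3. A relay of clients

From now on, $d$ is sufficiently large. In this subsection and the next, the clients are indexed by $0,\dots,m$, and
$$2\le m+1\le\frac{\sqrt d}{80\log d},\qquad q=\lfloor d/8\rfloor,\qquad T=mq,\qquad\gamma=d^{-4}.$$

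**Lemma 6.2.** *Suppose that in rounds $t=1,\dots,T$, a deterministic rule chooses queries $y_{j,t}\in\mathbb R^d$ as functions of the responses of earlier rounds. Then there are responses $v_{j,t}$ and vectors $a,b_0,\dots,b_m$, all in $\frac14\mathbb B$, with $\sum_jb_j=0$, such that for all $j$ and $t$:*

1. *$\langle y_{j,t},v_{j,t}-v_{j,t'}\rangle\ge0$ for all $t'>t$;*
2. *$\langle y_{j,t},v_{j,t}-a\rangle\ge\gamma\|y_{j,t}\|$;*
3. *$\langle b_j,a-v_{j,t}\rangle\ge\gamma$.*

The responses will be the slopes of affine pieces of $h_j$. Properties 1 and 2 keep later pieces invisible at earlier queries. Property 3 leaves room near $b_j$ for an unseen piece whose slope $a$ is common to all clients.

*Proof.* **Construction.** Write $\mathbb R^d=X\oplus Z$ orthogonally, with $\dim X=\lfloor d/2\rfloor$, and put $\eta=6\sqrt{\log d/d}$. Let $[w]=w/\|w\|$, with $[0]=0$. By a random unit vector in a subspace we mean the normalized sum of an orthonormal basis with independent random signs.

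Divide the rounds into stages $1,\dots,m$ of length $q$. We choose orthonormal vectors $u_1,\dots,u_{m+1}\in X$ successively. Let $X_k$ be the orthogonal complement of $u_1,\dots,u_k$ in $X$. The vector $u_1$ is arbitrary, and $u_{k+1}$ is a random unit vector in $X_k$, drawn at the end of stage $k$.

In a round $t$ of stage $k$, put
$$x_{j,t}=[\Pi_{X_k}y_{j,t}],\qquad z_{j,t}=[\Pi_Zy_{j,t}].$$
Draw a random unit vector $n_t\in Z$ orthogonal to the earlier $n_{t'}$ of this stage, and to all $z_{k,t'}$ of this stage with $t'\le t$. Define
$$\bar v_{j,t}=\sum_{l\le k}u_l+(1-k\eta)\,x_{j,t}+\begin{cases}z_{j,t},&j>k,\\ n_t/\eta,&j=k,\\0,&j<k.\end{cases}$$
The response is $v_{j,t}=\bar v_{j,t}/d+\gamma[y_{j,t}]$. Finally, put $\bar a=\sum_{l\le m+1}u_l$ and $a=\bar a/d$.

**Near orthogonality.** Each random vector $u$ above is drawn in a subspace of dimension at least $d/4$. Conditionally on the past, it therefore satisfies $\mathbb E\,e^{\lambda\langle u,w\rangle}\le e^{2\lambda^2/d}$ for every $w\in\mathbb B$ that is already determined. It follows that each of the inequalities
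$$|\langle u_k,x_{j,t}\rangle|\le\eta,\qquad|\langle n_{t'},z_{k,t}\rangle|\le\eta,\qquad\Big|\sum_{t'}\langle n_{t'},z_{k,t}\rangle\Big|\le\eta\sqrt q\tag{6.2}$$
fails with probability at most $2e^{-\eta^2d/8}=2d^{-9/2}$. Here $t$ lies in a stage before $k$, and $t'$ ranges over stage $k$. The first inequality includes $k=m+1$.

There are at most $d^3$ such inequalities. Fix an outcome in which all of them hold.

**Properties 1 and 2.** It suffices to show that $\langle y_{j,t},\bar v_{j,t}-w\rangle\ge0$ when $w=\bar a$ or $w=\bar v_{j,t'}$ with $t'>t$. Let $t$ lie in stage $k$. We treat the components in $X$ and $Z$ separately.

If $t'$ lies in stage $l\ge k$, then the $X$-component of $\bar v_{j,t}-\bar v_{j,t'}$ lies in $X_k$. By (6.2),
$$\big\langle x_{j,t},\,u_{k+1}+\dots+u_l+(1-l\eta)x_{j,t'}\big\rangle\le(l-k)\eta+1-l\eta=1-k\eta.$$
For $w=\bar a$, the corresponding bound is $(m+1-k)\eta\le1-k\eta$. So the contribution of $X$ is nonnegative.

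For $Z$ there are three cases.

- If $j>k$, the $Z$-component of $w$ has inner product at most $1$ with $z_{j,t}$, by (6.2).
- If $j=k$, the $Z$-components of $\bar v_{j,t}$ and $w$ are both orthogonal to $z_{j,t}$.
- If $j<k$, both components vanish.

In each case the contribution of $Z$ is nonnegative.

**Property 3.** Put
$$\kappa=\frac1{2(m+1)},\qquad\alpha_k=1-k\kappa,\qquad\omega_k=2\eta\sum_{t\in\text{stage }k}n_t,$$
and define
$$b_0'=-\alpha_1u_1+\sum_{k=1}^m\omega_k,\qquad b_k'=\alpha_ku_k-\alpha_{k+1}u_{k+1}-\omega_k\quad(1\le k\le m).$$
We claim that $\langle b_j',\bar v_{j,t}\rangle\le\langle b_j',\bar a\rangle$. For $j=0$, both sides equal $-\alpha_1$. For $j=k\ge1$, the right side equals $\kappa$, and the left side is bounded as follows.

- Before stage $k$, it is at most $2\eta+2\eta^2\sqrt q\le38\log d/\sqrt d\le\kappa$, by (6.2).
- During stage $k$, it is at most $\alpha_k+\eta-2<0$, because the $n_t$ of this stage are orthonormal.
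- After stage $k$, it equals $\kappa$.

We have $\sum_jb_j'=-\frac12u_{m+1}$, so the vectors $b_j=(b_j'+\kappa u_{m+1})/d$ sum to zero. The vectors $\bar v_{j,t}$, $\bar a$ and $b_j'$ have norm $O(\sqrt d)$, which gives the stated norm bounds. Finally, $\langle u_{m+1},\bar a-\bar v_{j,t}\rangle\ge1-\eta$, and so
$$\langle b_j,a-v_{j,t}\rangle\ge\kappa(1-\eta)d^{-2}-\gamma/4\ge\gamma.\qquad\square$$

### 6.4. Recursion and proof of Theorem 3.2

We now place a smaller copy of the relay inside the unseen piece. Put $\lambda=d^{-6}$. Call $h$ *admissible* if it is convex and $1$-Lipschitz and $|h(0)|\le1$.

**Lemma 6.3.** *Let $K\ge0$ and $\tau=\lambda^K$. For every deterministic $\tau$-local method with $KT$ rounds, there are two tuples $(h_j^+)$ and $(h_j^-)$ of admissible functions on which it receives the same answers, with the following property. There are points $b_j\in\frac12\mathbb B$ with $\sum_jb_j=0$, and vectors $a^\pm$ with $\|a^+-a^-\|\ge\tau$, such that every $h_j^\pm$ is affine with gradient $a^\pm$ on $\mathbb B(b_j,\tau)$.*

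*Proof.* For $K=0$, take $b_j=0$ and $h_j^\pm=\pm\langle e,\cdot\rangle$ for a unit vector $e$.

Assume the claim for $K$, and consider a $\lambda\tau$-local method with $(K+1)T$ rounds. Put
$$L_{j,t}(y)=\langle v_{j,t},y\rangle-4\lambda t,\qquad H_{j,t}=\max_{i\le t}L_{j,i}.$$
In round $t\le T$, answer the query $y_{j,t}$ with the restriction of $H_{j,t}$. This defines a rule as in Lemma 6.2, which supplies $v_{j,t}$, $a$ and $b_j$.

For admissible functions $\tilde h_j$, define
$$G_j(y)=\langle a,y\rangle-4\lambda(T+1)+\lambda^2\tilde h_j\Big(\frac{y-b_j}\lambda\Big),\qquad h_j=\max\{H_{j,T},G_j\}.$$
Each $h_j$ is admissible. The last term of $G_j(y)$ has absolute value at most $\lambda\|y\|+\lambda$.

We first check that $h_j$ is consistent with the first $T$ answers. By properties 1 and 2, at $y_{j,t}$ the function $G_j$ and all $L_{j,t'}$ with $t'>t$ lie at least $3\lambda$ below $L_{j,t}$. All these functions are $1$-Lipschitz. Hence $h_j=H_{j,t}$ on $\mathbb B(y_{j,t},\lambda\tau)$.

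Next, property 3 gives
$$G_j(b_j)-H_{j,T}(b_j)\ge\gamma-4\lambda(T+1)-\lambda^2\ge4\lambda.$$
Hence $h_j=G_j$ on $\mathbb B(b_j,2\lambda)$.

The restriction of $h_j$ to $\mathbb B(y,\lambda\tau)$ is determined by the restriction of $\tilde h_j$ to $\mathbb B((y-b_j)/\lambda,\tau)$. The last $KT$ rounds therefore form a $\tau$-local method for $(\tilde h_j)$. Let $\tilde h_j^\pm$, $\tilde b_j$ and $\tilde a^\pm$ be given by the induction hypothesis. The resulting functions $h_j^\pm$ satisfy the claim for $K+1$, with points $b_j+\lambda\tilde b_j$ and gradients $a+\lambda\tilde a^\pm$. $\square$

*Proof of Theorem 3.2.* Take
$$m+1=\min\Big\{N,\Big\lfloor\frac{\sqrt d}{80\log d}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac{\log(1/(P\epsilon))}{48\log d}\Big\rfloor\ge1,$$
and put $\tau=\lambda^K$ and $s=\tau^2/(2NP)$. Give any remaining clients $h_j=\|\cdot\|$ and $b_j=0$, so that $\partial h_j(b_j)=\mathbb B$.

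By Lemmas 6.1(a) and 6.3, a $P$-method with $KT$ rounds has the same output on two instances. This output is at distance at least $s\tau/2$ from one of the points $sa^\pm$. On the corresponding instance, Lemma 6.1(b) with $V=\mathbb R^d$ and $r=\tau$ gives
$$E(\hat\theta)-E(\theta^*)\ge\frac{s\tau^2}{2N}-\frac{s^2}2\ge\frac{\tau^4}{8N^2P}\ge\frac{\sqrt{P\epsilon}}{8N^2P}>\epsilon.$$
Thus $M_{\rm comm}>Km\lfloor d/8\rfloor$. $\square$

### 6.5. Proof of Theorem 4.1

Each member of the relay is now hidden in a large group of candidates. A norm term conceals its delay until its turn. The cost of this term at the dual solution is cancelled by an auxiliary client, which we call a link.

**Step 1: parameters.** Put
$$\Lambda=\sqrt{20\log d},\qquad m=\lfloor c_1d^{1/3}\log^{-2/3}d\rfloor,\qquad D=\lfloor d/(6m)\rfloor,$$
$$\eta=\Lambda/\sqrt D,\qquad\beta=4\Lambda,\qquad\kappa=1/m.$$
Choose the constant $c_1$ so small that $\eta\beta\le\kappa/16$. Also put
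$$q=\Big\lfloor\frac d{200\log d}\Big\rfloor,\quad K=\lfloor d/8\rfloor-1,\quad J=\lceil d^{5/2}\rceil,\quad\delta=\frac1{Nd^5},\quad\tau=\frac\delta{2d^3},\quad s=\frac\tau{2P}.$$
We show that $T=mq$ rounds do not suffice.

Decompose $\mathbb R^d$ orthogonally into $D$-dimensional spaces $X_1,\dots,X_{m+1},S_1,\dots,S_m$ and a space $Z$ of dimension at least $d/2$. For $y\in\mathbb R^d$, let $x_k$ and $z$ denote its components in $X_k$ and $Z$.

In each $S_k$, fix unit vectors $e_{k,1},\dots,e_{k,J}$ such that:

- (E1) $|\langle e_{k,i},e_{k,i'}\rangle|\le\eta$ for $i\ne i'$;
- (E2) for every $\sigma\in S_k$, fewer than $D$ indices $i$ satisfy $\langle e_{k,i},\sigma\rangle>\eta\|\sigma\|$.

Normalized random sign vectors have both properties with positive probability. Hoeffding's inequality bounds the failure probability of (E1) by $2J^2d^{-10}$. If (E2) fails, some $D$ of the vectors have a sum of norm greater than $D\eta$. The coordinates $Y$ of a fixed such sum are independent and satisfy $\mathbb E\,e^{Y^2/4}\le\sqrt2$. So (E2) fails with probability at most $J^D2^{D/2}d^{-5D}$.

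**Step 2: the random instance.** Draw independently:

- uniform unit vectors $u_k\in X_k$ for $k\le m+1$;
- uniform indices $i_k\in\{1,\dots,J\}$ for $k\le m$;
- Gaussian vectors $w_{k,0},\dots,w_{k,K}\in Z$ with law $\Gamma=\mathcal N(0,\Lambda^{-2}I)$, for $k\le m$.

Write $e_k=e_{k,i_k}$, and define
$$\begin{aligned}
\phi_k&=\max\{\eta\|x_k\|,\ \langle u_k,y\rangle-\delta\},\\
\chi_{k,i}&=\eta|\langle e_{k,i},y\rangle|+\max\{0,\ \langle e_{k,i},y\rangle+\|z\|\},\\
\psi^0_{k,i}&=\eta\|x_k\|+\eta\|x_{k+1}\|+\chi_{k,i},\\
W_k&=\max\big\{\langle w_{k,0},z\rangle-\delta,\ \max_{1\le r\le K}\langle w_{k,r},z\rangle-2\delta\big\}.
\end{aligned}$$

Each client has a subspace $V$ and a function $\psi$ of $\Pi_Vy$, and we set $h(y)=\psi+\sqrt d\,\|\Pi_{V^\perp}y\|$. The clients are as follows.

- The *source* has $V=X_1\oplus Z$ and $\psi=\langle u_1,y\rangle$.
- *Link* $k\le m$ has $V=X_k\oplus S_k$ and
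$$\psi=\max\{\eta\|x_k\|+\eta\|\Pi_{S_k}y\|,\ \langle u_k+e_k,y\rangle-\delta\}.$$
- *Candidate* $i$ of group $k\le m$ has $V=X_k\oplus X_{k+1}\oplus\mathbb Re_{k,i}\oplus Z$. If $i\ne i_k$, then $\psi=\phi_k+\phi_{k+1}+\chi_{k,i}$. The *chosen* candidate $i=i_k$ has
$$\psi=\max\Big\{\psi^0_{k,i_k},\ \langle u_k+e_k,y\rangle+\max\big\{\eta\|x_{k+1}\|+W_k,\ \langle u_{k+1},y\rangle-3\delta\big\}\Big\}.$$

This uses at most $d^3$ clients. The remaining clients have $V=\{0\}$ and $\psi=0$, and queries to them carry no information.

With probability $1-o(1)$, all $w_{k,r}$ have norm at most $\sqrt d$, and each matrix $(w_{k,0},\dots,w_{k,K})$ has least singular value at least $\sqrt{d/32}/\Lambda$. In that case all the functions above are $d$-Lipschitz, and there are $\omega_k\in Z$ with
$$\|\omega_k\|\le\beta,\qquad\langle w_{k,r},\omega_k\rangle=2\quad(0\le r\le K).\tag{6.3}$$

The instance is (6.1) with the functions $h/d$. Fix the random seed of the method. By Lemma 6.1(a), we may treat the method as deterministic and $\tau$-local.

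**Step 3: a simulated run.** Divide the rounds into $m$ stages of length $q$. In stage $k$, answer queries after deleting entries from the maxima, as follows.

- Links $l>k$ keep only their first entry.
- All candidates of groups $l>k$ use $\psi^0_{l,i}$.
- Candidates of group $k$ lose the entry containing $u_{k+1}$.
- The function $W_k$ keeps only $w_{k,0}$ and the vectors exposed so far.

Vectors are exposed by the following rule. Put $\varrho=1/(8q)$, and start the stage with $U=Z$. When the chosen candidate of group $k$ receives a query with $z\ne0$, pick $t_1>t_0\ge0$ with
$$\Gamma\{w\in U:\langle w,z\rangle>t_1\}=\varrho,\qquad\Gamma\{w\in U:\langle w,z\rangle>t_0\}=2\varrho.$$
Before answering, expose every $w_{k,r}$ in the second set, and remove that set from $U$. The thresholds exist because $\Gamma(U)\ge3/4$ throughout the stage.

We show that, with probability $1-o(1)$, all simulated answers are true answers.

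In the simulated run, the queries of stage $k$ are independent of all $u_l$, $i_l$ and $w_{l,r}$ with $l>k$. For such $l$, each of the inequalities
$$\langle u_l,y\rangle\le\eta\|x_l\|,\qquad\langle w_{l,r},z\rangle\le\|z\|$$
fails at a given query with probability at most $d^{-10}$. At most $d^6$ of them are relevant. By (E2), the inequality $\langle e_l,y\rangle\le\eta\|\Pi_{S_l}y\|$ fails at a given query to link $l$ with probability at most $D/J$, and $mTD/J=o(1)$. Assume that all these inequalities hold.

Given the history, the unexposed vectors among $w_{k,1},\dots,w_{k,K}$ are independent with law $\Gamma(\cdot\mid U)$. The numbers of vectors in the successive sets therefore have the same joint law as for fixed disjoint sets of the same measures. In particular, a given set $\{w\in U:\langle w,z\rangle>t_1\}$ contains none of them with probability at most $(1-\varrho)^K\le d^{-3}$. Assume that this never happens in the $T$ rounds.

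Then the simulated value of $W_k$ is at least $-2\delta$ at each query to the chosen candidate of group $k$. With the inequalities above, this puts every deleted entry outside $W_k$ at least $\delta$ below a retained entry of the same maximum.

For the deleted entries of $W_k$ there are two cases.

- If $\|z\|\le\delta/(4\sqrt d)$, the entry of $w_{k,0}$ exceeds them by at least $\delta/2$.
- Otherwise, an exposed entry exceeds them by at least $t_1-t_0$. The density of $\langle w,z\rangle$ is at most $\Lambda/\|z\|$, so $t_1-t_0\ge\varrho\|z\|/\Lambda\ge\delta/d^2$.

All gaps are thus at least $\delta/d^2=2d\tau$, so the deleted entries are inactive on the queried balls. Hence the true and simulated runs coincide with probability $1-o(1)$.

The simulated output is independent of $u_{m+1}$. So with probability $1-o(1)$ we also have $\langle u_{m+1},\hat\theta\rangle\le\eta\|\Pi_{X_{m+1}}\hat\theta\|$, which implies
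$$\Big\|\Pi_{X_{m+1}}\hat\theta-\frac sd\,u_{m+1}\Big\|\ge\frac s{2d}.\tag{6.4}$$

**Step 4: the error.** Let $h^\circ$ be $h$ with $\delta$ replaced by $0$. It is positively homogeneous, and $|h-h^\circ|\le3\delta$. Put
$$a=\sum_{k\le m+1}u_k+\sum_{k\le m}e_k,\qquad\alpha_k=1-(k-1)\kappa.$$
Assign to each client a vector $b\in V$:

| Client | $b$ |
|---|---|
| source | $-u_1+\sum_k\omega_k$ |
| link $k$ | $-(\beta-\kappa/2)u_k+\beta e_k$ |
| chosen candidate of group $k$ | $(\alpha_k+\beta-\kappa/2)u_k-\alpha_{k+1}u_{k+1}-\beta e_k-\omega_k$ |
| all others | $0$ |

These vectors sum to zero and have norm at most $d/2$.

We claim that $a\in\partial h^\circ(b)$ for every client. Since $\|a\|\le\sqrt d$, it suffices to show that $\Pi_Va$ is a subgradient of $\psi$ at $b$ when $\delta=0$.

- For the source and the remaining clients, this is immediate.
- For a candidate that is not chosen, it follows from (E1).
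- For a link, the linear entry equals $\kappa/2$ at $b$. The other entry is at most $2\eta\beta\le\kappa/4$.
- For a chosen candidate, the entry $\langle u_k+e_k+u_{k+1},y\rangle$ equals $\kappa/2$ at $b$. By (6.3), the entries containing some $w_{k,r}$ are at most $\alpha_k+\eta-2<0$. Also $\psi^0_{k,i_k}\le4\eta\beta\le\kappa/4$, because $\|\omega_k\|\le\beta$.

The last case also shows that, for the chosen candidate of group $m$, the function $h^\circ$ is affine along $X_{m+1}$ within distance $\kappa/(8d)$ of $b$.

By homogeneity, Lemma 6.1(b) applies to the functions $h^\circ/d$, with points $b/d$, subgradient $a/d$, subspace $X_{m+1}$ and $r=d^{-3}$. Replacing $h^\circ$ by $h$ changes $E$ by at most $3s\delta/d$ at every point. With (6.4), we obtain
$$E(\hat\theta)-E(\theta^*)\ge\frac s{2Nd^4}-\frac{s^2}2-\frac{6s\delta}d\ge\frac1{16N^2d^{12}P}>\epsilon.$$

Thus, for each seed, with probability $1-o(1)$ the instance is valid and the method fails on it. Averaging over seeds gives a fixed instance on which the failure probability is at least $0.9$. $\square$

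## 7. Conclusion

The local problem of DualFL supports optimal dimension-independent rates for smooth strongly convex costs. For nonsmooth costs at high accuracy, it requires essentially $N$ times as many rounds as subgradient queries, for deterministic methods with $N\le\sqrt d/\log d$. A fixed proximal penalty has the same cost, while a penalty of order $1/\epsilon$ removes it.

### 7.1. Limitations and future works

The lower bounds concern clients that answer by solving (2.2). They do not apply to arbitrary messages, and they require a high accuracy whose exponent we have not optimized. Algorithm 3.1 is designed to save rounds, and we do not bound the server's computation.

Two cases remain open. For $N$ much larger than $\sqrt d$ and polynomially small $\epsilon$, the deterministic complexity lies between $\tilde\Omega(d^{3/2})$ and $\tilde O(d^2)$. The upper bound is that of Remark 3.4, which follows the usual simulation of separation by optimization [6]. For randomized methods with $N\le d$, we do not know whether $\tilde O(d)$ rounds suffice.

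## References

1. Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.
2. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, 1997.
3. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, NeurIPS, 2019.
4. K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, 2001.
5. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, NeurIPS, 2022.
6. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
7. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10, 1960.
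8. C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31, 2015.
9. P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.
10. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10, 1994.
11. A. Nemirovski, S. Onn and U. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35, 2010.
12. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
13. J. Park and J. Xu, DualFL: a duality-based federated learning algorithm with communication acceleration in the general convex regime, arXiv:2305.10294, 2023.
14. R. Pathak and M. Wainwright, FedSplit: an algorithmic framework for fast federated optimization, NeurIPS, 2020.
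15. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, NeurIPS, 2018.
16. Q. Tran-Dinh, N. Pham, D. Phan and L. Nguyen, FedDR: randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization, NeurIPS, 2021.
17. B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, NeurIPS, 2018.
18. X. Zhang, M. Hong, S. Dhople, W. Yin and Y. Liu, FedPD: a federated learning framework with adaptivity to non-IID data, IEEE Trans. Signal Process. 69, 2021.
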